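\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Blow}{\mathcal{B}_{\mathrm{low}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Prediction Error of Gaussian Distribution-on-Distribution Regression: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distribution-on-distribution regression predicts one probability distribution from another. For multivariate Gaussian distributions in dimensions $d_1$ and $d_2$, Okano and Imaizumi gave the Wasserstein in-sample prediction rates $d_1d_2/\sqrt{n}$ for a basic model and $\sqrt{K(d_1+d_2)/n}$ for a rank-$K$ model. Their argument uses metric entropy, an empirical process theorem in Hilbert spaces, and the curvature of the Wasserstein space. We prove both rates without these tools. For the basic model, we compute the trace of a projection, which also removes the factor $d_2$ and the Gaussian assumption on the errors. For the rank-$K$ model, we raise the noise process to a power, count its monomials, and apply the Cauchy--Schwarz inequality. The bounds have explicit absolute constants and hold for every sample size and every fixed design.
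\end{abstract}

\maketitle

\section{Introduction}

In many statistical problems, each observation is itself a probability distribution. Regression between such observations is often carried out by sending the distributions to a tangent space of the Wasserstein space, fitting a linear model there, and sending the fit back.

Okano and Imaizumi \cite{OI} developed this approach for Gaussian predictors on $\R^{d_1}$ and Gaussian responses on $\R^{d_2}$. Their main results, Theorems 1 and 2 in \cite{OI}, concern the Wasserstein in-sample prediction error $\mathcal{R}_n$ of least squares. For $n$ observations with fixed predictors and independent centered Gaussian errors whose covariances have trace one, they state
\begin{equation}\label{eq:rates}
\mathcal{R}_n=O_P\big(d_1d_2/\sqrt{n}\big)
\qquad\text{and}\qquad
\mathcal{R}_n=O_P\big(\sqrt{K(d_1+d_2)/n}\big)
\end{equation}
in the basic model and the rank-$K$ model, respectively. Following the convention in their proofs, we read \eqref{eq:rates} in the strong sense that the implied constants do not depend on $n,d_1,d_2$ or $K$.

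In this paper, we give short, self-contained proofs of both statements. A coupling bounds $\mathcal{R}_n$ by a Euclidean prediction error. In the basic model, that error is the length of a projection of the noise. In the rank-$K$ model, it is controlled by the sole fact that the fitted values are polynomials of degree four in $2K(d_1+d_2+1)$ parameters.

This route has three benefits: (i) it needs no covering numbers, chaining, concentration inequalities or curvature; (ii) it bounds $\E[\mathcal{R}_n^2]$ at every sample size, under weaker assumptions; and (iii) it bypasses a step in the original proof for the rank-$K$ model that is not justified as written (Remark \ref{rmk:volume}).

Sections \ref{sec:background} and \ref{sec:model} recall the geometry and the models. Section \ref{sec:error} explains the idea and states the theorems, and Section \ref{sec:conclusion} gives a summary. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:more} contains further consequences that are not needed for \eqref{eq:rates}.

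\subsection{Related Studies}

Regression between univariate distributions with the Wasserstein metric was studied in \cite{CLM} and \cite{GP}. The models considered here and the rates \eqref{eq:rates} are due to \cite{OI}. The proofs there estimate an entropy integral, invoke a theorem of \cite{PM} on least squares with Hilbert space-valued responses, and return to the Wasserstein metric by nonnegative curvature. We know of no other proof of the two rates.

For low-rank models with an arbitrary design, the closest results we know contain logarithmic factors. \cite{LRZZ} bounded the squared in-sample error of rank-$K$ trace regression with $d\times d$ matrices by a multiple of $Kd\log(n)/n$. \cite{ZK} used real algebraic geometry to bound covering numbers of images of polynomial maps, including sets of low-rank tensors. Their entropy bound contains the number of parameters times the logarithm of the ambient dimension. The second rate in \eqref{eq:rates} leaves no room for such factors.

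Our tools have the following origins. The coupling bound is standard in optimal transport (\cite{AGS}). The trace computation and the basic inequality for least squares are textbook arguments (\cite{SL,W}). The idea of bounding a supremum by taking a power and counting the dimension of the span of the powers is taken from Barvinok, who applied it to functions on orbits of compact groups \cite{B1} and to the approximation of norms by polynomials \cite{B2}. \cite{DM} used a closely related moment method for injective norms of random tensors. The bounds in \cite{B1} and \cite{DM} average over an invariant measure on the index set, which an arbitrary design does not provide. Proposition \ref{prp:poly} adapts the idea by taking an orthonormal basis with respect to the law of the noise.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $I$ for the identity matrix. A matrix in $\R^{d\times(d+1)}$ is written $(a,V)$, where $a$ is its first column and $V$ is the remaining square block. We put $\sym(a,V)=(a,(V+V^\top)/2)$. Entries of matrices and slices of four-way tensors are written $X[r,s]$ and $\B[r,s,\cdot,\cdot]$. Estimators are assumed to be measurable, and we set $0/0=0$.

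\section{Background}\label{sec:background}

The squared Wasserstein distance $d_W^2(\mu_1,\mu_2)$ is the infimum of $\E\|W_1-W_2\|^2$ over all pairs of random vectors with $W_1\sim\mu_1$ and $W_2\sim\mu_2$.

Let $\mu_\ast=N(m_\ast,\Sigma_\ast)$ be a non-singular Gaussian measure on $\R^d$, and let $W\sim\mu_\ast$. The linear space
\[
\Xi_d=\{(a,V)\in\R^{d\times(d+1)}:V=V^\top\}
\]
has dimension $d(d+3)/2$ and carries an inner product whose norm is given by
\begin{equation}\label{eq:norm}
\|(a,V)\|_{(m_\ast,\Sigma_\ast)}^2=\|a+Vm_\ast\|^2+\tr(V\Sigma_\ast V)=\E\|a+VW\|^2 .
\end{equation}
As in \cite{OI}, Gaussian measures are sent to $\Xi_d$ and back by
\begin{align*}
\varphi_{\mu_\ast}N(m,\Sigma)&=(m-Sm_\ast,\,S-I),
\qquad S=\Sigma_\ast^{-1/2}(\Sigma_\ast^{1/2}\Sigma\Sigma_\ast^{1/2})^{1/2}\Sigma_\ast^{-1/2},\\
\xi_{\mu_\ast}(a,V)&=N\big(a+(V+I)m_\ast,\,(V+I)\Sigma_\ast(V+I)\big).
\end{align*}
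In \cite{OI}, the map $\xi_{\mu_\ast}$ is defined only on the range of $\varphi_{\mu_\ast}$, where $V+I$ is positive semidefinite, and the fitted values are assumed to lie in that range. We use the same formula on all of $\Xi_d$, so this assumption will not be needed.

\begin{prp}\label{prp:coupling}
For all $A,A'\in\Xi_d$, we have $d_W(\xi_{\mu_\ast}A,\xi_{\mu_\ast}A')\le\|A-A'\|_{(m_\ast,\Sigma_\ast)}$.
\end{prp}

\section{Model}\label{sec:model}

In this section, we recall the setting of Section 5 in \cite{OI}. The data are pairs of Gaussian measures $(\nu_{1i},\nu_{2i})$, $i=1,\dots,n$, on $\R^{d_1}$ and $\R^{d_2}$, and the predictors $\nu_{1i}$ are fixed. The population Fr\'echet means $\nu_{1\oplus}$ and $\nu_{2\oplus}$ are known non-singular Gaussian measures, and serve as reference measures. We abbreviate the norm \eqref{eq:norm} on $\Xi_{d_2}$ with $\mu_\ast=\nu_{2\oplus}$ to $\|\cdot\|_\oplus$, and its inner product to $\langle\cdot,\cdot\rangle_\oplus$.

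A tensor $\B\in\R^{d_1\times(d_1+1)\times d_2\times(d_2+1)}$ defines the linear map $\Gamma_{\B}(X)=\sum_{r,s}X[r,s]\,\B[r,s,\cdot,\cdot]$. The transformed data $X_i=\varphi_{\nu_{1\oplus}}\nu_{1i}$ and $Y_i=\varphi_{\nu_{2\oplus}}\nu_{2i}$ are assumed to satisfy
\begin{equation}\label{eq:model}
Y_i=\Gamma_{\B_0}(X_i)+E_i,\qquad \E[E_i]=0,\qquad \E\|E_i\|_\oplus^2\le1,
\end{equation}
where $E_1,\dots,E_n$ are independent random elements of $\Xi_{d_2}$, possibly with different distributions. Our upper bounds use only \eqref{eq:model}, and remain valid if $Y_i$ is allowed to leave the range of $\varphi_{\nu_{2\oplus}}$. The least squares criterion is
\[
L(\B)=\sum_{i=1}^n\|Y_i-\Gamma_{\B}(X_i)\|_\oplus^2 .
\]

\subsection{Basic Model}

The parameter space $\mathcal{B}$ consists of the tensors whose slices $\B[r,s,\cdot,\cdot]$ all belong to $\Xi_{d_2}$. As $\B$ runs over $\mathcal{B}$, the restriction of $\Gamma_\B$ to $\Xi_{d_1}$ runs over all linear maps from $\Xi_{d_1}$ to $\Xi_{d_2}$.

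\subsection{Low-Rank Model}

The parameter space $\Blow$ consists of the tensors obtained from a sum of $K$ outer products $\sum_{k=1}^Ka_1^{(k)}\circ a_2^{(k)}\circ a_3^{(k)}\circ a_4^{(k)}$ by applying $\sym$ to each slice. We collect the entries of the $4K$ factors in a vector $\theta\in\R^{2K(d_1+d_2+1)}$ and call the resulting tensor $\B(\theta)$. Thus
\begin{equation}\label{eq:low}
\Gamma_{\B(\theta)}(X)=\sum_{k=1}^K\big(a_1^{(k)\top}Xa_2^{(k)}\big)\,\sym\big(a_3^{(k)}a_4^{(k)\top}\big),
\end{equation}
which is a polynomial in $\theta$ of degree at most four.

\section{Analysis of in-sample prediction error}\label{sec:error}

The regression map associated with $\B$ is $\Gamma_{\mathcal{G},\B}=\xi_{\nu_{2\oplus}}\circ\Gamma_\B\circ\varphi_{\nu_{1\oplus}}$, and the in-sample prediction error of an estimator $\tilde\B\in\mathcal{B}$ is
\[
\mathcal{R}_n=\Big(\frac1n\sum_{i=1}^nd_W^2\big(\Gamma_{\mathcal{G},\tilde\B}(\nu_{1i}),\Gamma_{\mathcal{G},\B_0}(\nu_{1i})\big)\Big)^{1/2}.
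\]
Proposition \ref{prp:coupling} gives
\begin{equation}\label{eq:reduce}
n\mathcal{R}_n^2\le\sum_{i=1}^n\|\Delta_i\|_\oplus^2,
\qquad\text{where }\ \Delta_i=\Gamma_{\tilde\B}(X_i)-\Gamma_{\B_0}(X_i).
\end{equation}

\subsection{Idea: Counting Monomials}

A least squares fit can be far from the truth only if the noise is well aligned with some direction available in the model. In a linear model, this alignment is controlled by the dimension. In a polynomial model with $p$ parameters, the linear span may have dimension much larger than $p$. However, the $p$-th power of a polynomial of bounded degree in $p$ variables has only $e^{O(p)}$ coefficients. We can therefore apply the linear argument to the $p$-th power, and the dimension becomes a constant once we take the $p$-th root.

\begin{prp}\label{prp:poly}
Let $\cH$ be a finite-dimensional real inner product space, let $p\ge1$, and let $P:\R^p\to\cH$ be a polynomial map of degree at most $D$. Let $\varepsilon$ be a random element of $\cH$ such that, for some $\sigma\ge0$,
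\begin{equation}\label{eq:moment}
\E\big[\langle\varepsilon,h\rangle_\cH^{2p}\big]\le(p\sigma^2)^p\|h\|_\cH^{2p}\qquad\text{for all }h\in\cH .
\end{equation}
Then $M=\sup_{\theta\in\R^p}|\langle\varepsilon,P(\theta)\rangle_\cH|/\|P(\theta)\|_\cH$ satisfies
\[
\E[M^2]\le2^{D+1}p\sigma^2 .
\]
\end{prp}

Condition \eqref{eq:moment} holds if each $\langle\varepsilon,h\rangle_\cH$ is centered Gaussian with variance at most $\sigma^2\|h\|_\cH^2$. Indeed, the $2p$-th moment of $N(0,1)$ is $1\cdot3\cdots(2p-1)$, which is at most $p^p$ by the inequality of arithmetic and geometric means.

\subsection{Convergence Rates}

We begin with the basic model.

\begin{thm}[Basic Model]\label{thm:basic}
Assume \eqref{eq:model} with $\B_0\in\mathcal{B}$, and let $\tilde\B$ minimize $L$ over $\mathcal{B}$. Let $\rho$ be the dimension of the span of $X_1,\dots,X_n$. Then, for every $n\ge1$,
\[
\E[\mathcal{R}_n^2]\le\frac{\rho}{n}\le\frac{d_1(d_1+3)}{2n}.
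\]
\end{thm}

By Markov's inequality, $\mathbb{P}(\mathcal{R}_n>td_1/\sqrt n)\le2/t^2$ for all $t>0$. This contains the first rate in \eqref{eq:rates}. The factor $d_2$ is absent because the trace condition in \eqref{eq:model} already bounds the total variance of all response coordinates.

We turn to the rank-$K$ model.

\begin{thm}[Rank-$K$ Model]\label{thm:low}
Assume \eqref{eq:model} with $\B_0\in\Blow$ and Gaussian errors. Let $\tilde\B\in\Blow$ satisfy $L(\tilde\B)\le L(\B_0)$, as every minimizer of $L$ over $\Blow$ does. Then, for every $n\ge1$,
\[
\E[\mathcal{R}_n^2]\le\frac{256\,K(d_1+d_2+1)}{n}.
\]
\end{thm}

Here Markov's inequality gives $\mathbb{P}(\mathcal{R}_n>t\sqrt{K(d_1+d_2)/n})\le384/t^2$, which is the second rate in \eqref{eq:rates}. No condition is placed on the design or on the size of the factors, and the minimum of $L$ need not be attained.

\begin{rmk}\label{rmk:volume}
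The proof of Theorem 2 in the July 2023 version of \cite{OI} obtains its entropy bound by applying the volume estimate for balls in a normed space to the function $\theta\mapsto(n^{-1}\sum_i\|\Gamma_{\B(\theta)}(X_i)\|_\oplus^2)^{1/2}$. By \eqref{eq:low}, this function is homogeneous of degree four, so it is not a norm and the estimate does not apply directly. Theorem \ref{thm:low} shows that the stated rate is nevertheless correct.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

We proved the two prediction rates of \cite{OI} with explicit constants, using a coupling, the trace of a projection, and a count of monomials. The argument for the low-rank model depends only on the degree and the number of parameters, so it applies to other polynomial parametrizations as well. As in \cite{OI}, the Fr\'echet means are known and the distributions are observed directly. We have not addressed the error caused by estimating them.

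\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prp:coupling}]
Write $A=(a,V)$ and $A'=(a',V')$, and let $W\sim\mu_\ast$. The vectors $a+(V+I)W$ and $a'+(V'+I)W$ have laws $\xi_{\mu_\ast}A$ and $\xi_{\mu_\ast}A'$. Hence, by \eqref{eq:norm},
\[
d_W^2(\xi_{\mu_\ast}A,\xi_{\mu_\ast}A')\le\E\|(a-a')+(V-V')W\|^2=\|A-A'\|_{(m_\ast,\Sigma_\ast)}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:poly}]
The supremum $M$ is a seminorm of $\varepsilon$, and so is measurable. Put $Z_\theta=\langle\varepsilon,P(\theta)\rangle_\cH$. Then $Z_\theta^p$ is a polynomial in $\theta\in\R^p$ of degree at most $Dp$, so it has at most $\binom{Dp+p}{p}\le2^{(D+1)p}$ coefficients. These coefficients are polynomials of degree at most $p$ in the coordinates of $\varepsilon$, and are square integrable by \eqref{eq:moment}. Let $f_1,\dots,f_N$ be an orthonormal basis of their span in $L^2(\mathbb{P})$, so that $N\le2^{(D+1)p}$.

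Expand each of the finitely many coefficients in this basis. Outside a single null set, we obtain
\[
Z_\theta^p=\sum_{j=1}^Nc_j(\theta)f_j\qquad\text{for all }\theta\in\R^p,
\]
where the $c_j(\theta)$ are not random. By orthonormality, $\sum_jc_j(\theta)^2=\E[Z_\theta^{2p}]$. The Cauchy--Schwarz inequality and \eqref{eq:moment} now give, for all $\theta$,
\[
Z_\theta^{2p}\le\E[Z_\theta^{2p}]\sum_{j=1}^Nf_j^2\le(p\sigma^2)^p\,\|P(\theta)\|_\cH^{2p}\sum_{j=1}^Nf_j^2 .
\]
Thus $M^{2p}\le(p\sigma^2)^p\sum_jf_j^2$ almost surely. Since $\E[f_j^2]=1$, Jensen's inequality yields
\[
\E[M^2]\le\big(\E[M^{2p}]\big)^{1/p}\le p\sigma^2N^{1/p}\le2^{D+1}p\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
Fix a basis of $\Xi_{d_1}$ and an orthonormal basis of $(\Xi_{d_2},\langle\cdot,\cdot\rangle_\oplus)$. Let $\mathbf{X},\mathbf{Y},\mathbf{E}$ be the matrices whose $i$-th rows are the coordinates of $X_i,Y_i,E_i$. The model becomes $\mathbf{Y}=\mathbf{X}B_0+\mathbf{E}$ for some matrix $B_0$, and minimizing $L$ over $\mathcal{B}$ means minimizing $\|\mathbf{Y}-\mathbf{X}B\|_F^2$ over all matrices $B$.

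The fitted values are therefore the rows of $\Pi\mathbf{Y}$, where $\Pi$ is the orthogonal projection of $\R^n$ onto the column space of $\mathbf{X}$. It follows that the $\Delta_i$ are the rows of $\Pi\mathbf{Y}-\mathbf{X}B_0=\Pi\mathbf{E}$. Since $\E\langle E_i,E_j\rangle_\oplus=0$ for $i\ne j$ and $\Pi[i,i]\ge0$, inequality \eqref{eq:reduce} gives
\[
n\,\E[\mathcal{R}_n^2]\le\E\|\Pi\mathbf{E}\|_F^2=\sum_{i,j}\Pi[i,j]\,\E\langle E_i,E_j\rangle_\oplus\le\tr\Pi=\rho .
\]
Finally, $\rho\le\dim\Xi_{d_1}=d_1(d_1+3)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\cH=(\Xi_{d_2})^n$ with $\|h\|_\cH^2=\sum_i\|h_i\|_\oplus^2$, and set
\[
\varepsilon=(E_i)_{i=1}^n,\qquad P(\theta)=\big(\Gamma_{\B(\theta)}(X_i)-\Gamma_{\B_0}(X_i)\big)_{i=1}^n .
\]
By \eqref{eq:low}, $P$ is a polynomial map of degree at most $4$ in $p=2K(d_1+d_2+1)$ variables. For $h\in\cH$, the variable $\langle\varepsilon,h\rangle_\cH$ is centered Gaussian with variance
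\[
\sum_{i=1}^n\E\big[\langle E_i,h_i\rangle_\oplus^2\big]\le\sum_{i=1}^n\|h_i\|_\oplus^2\,\E\|E_i\|_\oplus^2\le\|h\|_\cH^2 .
\]
So Proposition \ref{prp:poly} applies with $\sigma=1$ and gives $\E[M^2]\le32p$.

The vector $\Delta=(\Delta_i)_{i=1}^n$ lies in the image of $P$, and $L(\tilde\B)\le L(\B_0)$ says that $\|\varepsilon-\Delta\|_\cH^2\le\|\varepsilon\|_\cH^2$. Expanding the square, we get
\begin{equation}\label{eq:basic}
\|\Delta\|_\cH^2\le2\langle\varepsilon,\Delta\rangle_\cH\le2M\|\Delta\|_\cH .
\end{equation}
Hence $\|\Delta\|_\cH\le2M$, and \eqref{eq:reduce} yields $n\,\E[\mathcal{R}_n^2]\le4\,\E[M^2]\le128p=256K(d_1+d_2+1)$.
\end{proof}

\section{Further Consequences}\label{app:more}

\subsection{Basic Model}

Under the exact hypotheses of \cite{OI}, the bound $\rho/n$ is attained. Suppose that $E_i=(e_i,U_i)$ is Gaussian with $\E\|E_i\|_\oplus^2=1$, and that $Y_i$ lies in the range of $\varphi_{\nu_{2\oplus}}$. The square block of $Y_i$ plus $I$ is then positive semidefinite. So, for each $x\in\R^{d_2}$, the centered Gaussian variable $x^\top U_ix$ is bounded below by a constant and must vanish. Thus $U_i=0$ almost surely, and $\Delta_i=\sum_j\Pi[i,j]E_j$ has the form $(\delta_i,0)$.

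The means of the fitted and true distributions then differ by $\delta_i$. By Jensen's inequality, their Wasserstein distance is at least $\|\delta_i\|=\|\Delta_i\|_\oplus$. Hence \eqref{eq:reduce} is an equality, and the proof of Theorem \ref{thm:basic} gives $\E[\mathcal{R}_n^2]=\rho/n$.

\subsection{Low-Rank Model}

The preceding argument shows that noise in the covariance of a response cannot be Gaussian, so it is useful to allow other errors. Theorem \ref{thm:low} holds with $1024$ in place of $256$ if Gaussianity is replaced by the condition $\E\exp\langle E_i,A\rangle_\oplus\le\exp(\|A\|_\oplus^2/2)$ for all $A\in\Xi_{d_2}$. By Hoeffding's lemma, this covers all centered errors with $\|E_i\|_\oplus\le1$. Indeed, for a unit vector $h\in\cH$, independence and Markov's inequality give $\mathbb{P}(|\langle\varepsilon,h\rangle_\cH|>t)\le2e^{-t^2/2}$. Integration yields $\E[\langle\varepsilon,h\rangle_\cH^{2p}]\le2^{p+1}p!\le(4p)^p$, which is \eqref{eq:moment} with $\sigma^2=4$. The rest of the proof is unchanged.

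When the errors share a covariance, $d_2$ also disappears from the low-rank rate.

\begin{prp}
In the setting of Theorem \ref{thm:low}, suppose that $E_1,\dots,E_n$ have the same covariance. Then $\E[\mathcal{R}_n^2]\le64K(2d_1+1)/n$.
\end{prp}

\begin{proof}
Fix an orthonormal basis of $\Xi_{d_2}$. Let $\varepsilon^{(j)},\Delta^{(j)}\in\R^n$ list the $j$-th coordinates of the $E_i$ and the $\Delta_i$. Then $\varepsilon^{(j)}\sim N(0,\sigma_j^2I)$ with $\sum_j\sigma_j^2\le1$. By \eqref{eq:low}, each $\Delta^{(j)}$ lies in the image of the quadratic map
\[
Q(b_1,c_1,\dots,b_{2K},c_{2K})=\Big(\sum_{k=1}^{2K}b_k^\top X_ic_k\Big)_{i=1}^n,\qquad b_k\in\R^{d_1},\ c_k\in\R^{d_1+1},
\]
which has $q=2K(2d_1+1)$ variables. Let $M_j$ be the supremum in Proposition \ref{prp:poly} for $Q$ and $\varepsilon^{(j)}$, so that $\E[M_j^2]\le8q\sigma_j^2$. The first inequality in \eqref{eq:basic} gives
\[
\|\Delta\|_\cH^2\le2\sum_jM_j\|\Delta^{(j)}\|\le2\Big(\sum_jM_j^2\Big)^{1/2}\|\Delta\|_\cH .
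\]
By \eqref{eq:reduce}, $n\,\E[\mathcal{R}_n^2]\le4\sum_j\E[M_j^2]\le32q$.
\end{proof}

\end{document}
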